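# Multicommodity Simultaneous Source Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several commodities share an undirected capacitated network on $n$ vertices. Each has its own demands and its own budget of sources. The task is to place the sources so that splittable flows can serve all demands at once with minimum congestion. We show that the approximability of this problem is polylogarithmic. For any number of commodities, we give a randomized algorithm that respects every budget and comes within a factor $O(\log n)$ of the optimal congestion. Conversely, every constant factor is **NP**-hard to achieve, and a factor $o(\sqrt{\log n/\log\log n})$ is impossible in polynomial time unless **NP** has quasi-polynomial algorithms. The lower bounds hold on series-parallel graphs with unit capacities. They rely on each commodity having a separate budget.

Additional Key Words and Phrases: Approximation Algorithms, Congestion, Replica Placement

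## 1. INTRODUCTION

Suppose a network distributes many objects, such as videos or data sets, and each object may be stored in a prescribed number of places. A request can be answered by any copy of the object it names, but all requests travel over the same links. Where should the copies go, if the scarce resource is bandwidth?

For a single object this is the *Simultaneous Source Location* problem (SSL) of Andreev, Garrod, Golovin, Maggs and Meyerson [Andreev et al. 2009]. They solved it exactly on trees. On undirected graphs they matched the optimal number of sources while exceeding capacities by $1+\epsilon$ for bounded treewidth. In general they exceeded capacities by $O(\log^2 n\log\log n)$, using the decomposition trees of [Räcke 2002; Harrelson et al. 2003]. John et al. [John et al. 2026] treat a closely related label selection problem with cut-preserving trees. Such trees can now be built with quality $O(\log n\sqrt{\log\log n})$, and a logarithmic loss is unavoidable for them [Hajiaghayi 2026].

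Andreev et al. close by proposing multicommodity versions, in which a vertex pays for the set of commodities it provides. Arbitrary prices for sets encode Set Cover even when capacities are infinite. To isolate the difficulty caused by the network, we give each commodity a budget of sources. We also consider one budget shared by all commodities, which corresponds to additive unit prices.

The closest earlier work on several commodities is [Liu et al. 2020], where every budget is one. That case is **NP**-hard, is solvable on trees, and has a $\max\{\theta-1,1\}$-approximation when each commodity has at most $\theta$ demand vertices. It is also open to ordinary randomized rounding [Raghavan and Thompson 1987], since a commodity has only $n$ placements. With larger budgets a commodity has exponentially many placements, and we know of no published guarantee. Other models of data placement minimize distance [Baev et al. 2008], or limit replication through the traffic caused by writes [Maggs et al. 1997].

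### 1.1 Our Contributions

Our two main results determine the approximability of multicommodity SSL on undirected graphs to within roughly a square.

- **An $O(\log n)$ approximation** (Theorem 5.1). The algorithm exceeds no budget, and its ratio is independent of the number $m$ of commodities. With one shared budget the ratio is $O(\log(nm))$.
- **$\Omega(\sqrt{\log n/\log\log n})$ hardness** (Theorem 6.1). This holds for separate budgets, already at treewidth two, unless **NP** has quasi-polynomial algorithms.

At treewidth two, then, one commodity admits an approximation scheme for congestion, while many commodities admit no constant ratio unless $\mathbf P=\mathbf{NP}$. The lower bound holds even though flows are splittable and optimal routing is just a linear program. For comparison, the bound of [Andrews et al. 2010] for undirected congestion minimization, where paths must be integral, is $\Omega(\log\log n/\log\log\log n)$.

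The algorithm uses no decomposition tree. Its main component places exactly the allowed number of sources for one commodity, with constant congestion, while approximately minimizing the length of the flow (Theorem 4.1). It does so by repeatedly halving the number of excess sources. Each new solution is rounded from fresh flows, so congestion does not accumulate.

Several ingredients are borrowed. The choice of roots in Section 3 is the greedy method for classical source location [Tamura et al. 1992; Arata et al. 2002]. The token argument there was suggested by the use of splitting off for modulo orientations [Thomassen 2012]. Bundles of fractional facilities come from $k$-median rounding [Charikar and Li 2012], and Section 5 uses multiplicative weights [Plotkin et al. 1995].

The set system in Section 6 follows the pattern of [Lund and Yannakakis 1994; Dinur et al. 2005]. Recursive substitution for edges has been used for flow-cut gaps [Lee and Raghavendra 2010] and for the hardness of robust network design [Al-Najjar et al. 2021]. Nested instances appear in the scheduling lower bound of [Chuzhoy and Naor 2006].

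## 2. PROBLEM STATEMENT

An instance consists of a simple undirected graph $G=(V,E)$ with $n$ vertices, positive rational capacities $\mathrm{cap}$, and $m$ commodities. Commodity $i$ has rational demands $d_i:V\to\mathbb R_{\ge0}$ and an integer budget $k_i$.

A *flow* is a collection of walks with nonnegative weights; a walk may have no edges. Its *load* is the vector giving the total weight that traverses each edge, in either direction. A flow from $S$ *delivers* $b$ if its walks start in $S$ and weight $b(v)$ ends at each vertex $v$.

A solution chooses, for every $i$, a set $S_i$ of at most $k_i$ sources and a flow from $S_i$ that delivers $d_i$. If these flows have loads $f_i$, the *congestion* is $\max_e\sum_i f_i(e)/\mathrm{cap}(e)$. We write $\mathsf{OPT}$ for its minimum. A *$(1,\beta)$-approximation* respects all budgets and has congestion at most $\beta\cdot\mathsf{OPT}$.

Vectors are compared coordinatewise and summed over sets in the usual way. Let $\partial Q$ be the set of edges with exactly one end in $Q$. We say that $S$ *supplies $b$ within $z$* if some flow from $S$ delivers $b$ with load at most $z$. By the Max-Flow/Min-Cut Theorem, this holds exactly when
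$$b(Q)\le z(\partial Q)\quad\text{for all }Q\subseteq V\setminus S. \tag{2.1}$$

A *star* $\sigma$ is a flow from a single vertex $s_\sigma$, its *center*. We write $F_\sigma$ for its load, $g_\sigma$ for what it delivers, and $\Delta_\sigma=g_\sigma(V)$ for its *size*. For $h\le g_\sigma$, scaling down the walks that end at each vertex gives a subflow delivering $h$. Every flow splits into stars according to where its walks start.

## 3. ROUNDING FRACTIONAL SOURCES

Fix nonnegative rational capacities $z$. An *item* $j$ has a location $v_j$, a size $\Delta_j>0$ and a weight $y_j\ge0$. It *requests* $y_j\Delta_j$ units at $v_j$. One may picture a source of size $\Delta_j$ opened to the extent $y_j$. A vertex set $Q$ is *thin* if $z(\partial Q)<\Delta_j$ for some item $j$ located in $Q$.

**THEOREM 3.1.** *If every thin set contains items of total weight at least $1$, then we can find in polynomial time at most $\sum_j y_j$ vertices that supply all requests within $6z$.*

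We first handle the case in which some sources are already open.

### 3.1 Rounding by Splitting Off

To *split off* edges $uv,vw$ at $v$ is to replace them by $uw$, possibly a loop. We use the following theorem [Lovász 1976; Mader 1978]. In a multigraph with all degrees even, the edges at any vertex $v$ can be paired and split off so that the edge-connectivity between any two other vertices is unchanged.

**LEMMA 3.2.** *Suppose a nonempty set $R$ meets every thin set. Then we can find in polynomial time a set $S$ with $|S|\le\sum_jy_j$ such that $R\cup S$ supplies all requests within $4z$.*

PROOF. Contract $R$ to a vertex $t$. Scale requests and capacities by a common factor, so that requests are integers and the capacities $4z$ are even integers. Regard capacities as parallel edges, and put one *token* on $v\ne t$ for each unit requested there.

Let $\lambda(v)$ be the initial edge-connectivity between $v$ and $t$. A token that starts at $v$ has *value* $1/\lambda(v)$. Every item at $v$ has $4\Delta_j\le\lambda(v)$, so the total value is at most $\frac14\sum_jy_j$.

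We process the vertices other than $t$ in nondecreasing order of $\lambda$. Between steps, each token lies on a vertex or an edge, and an edge holds at most one. Tokens on $t$, or on loops at $t$, are discarded. All loops are deleted, and a token on a loop at $u\ne t$ moves to $u$. To process $v$, let $M$ be the number of tokens on $v$ and its incident edges.

- If $M>\deg(v)/2$, add $v$ to $S$ and contract it into $t$.
- Otherwise, split off all edges at $v$ as in the theorem above, and move the $M$ tokens to the $\deg(v)/2$ new edges as follows. A new loop at $t$ keeps all tokens of its two halves. Any other new edge keeps one token of its halves, if there is one, preferring a half incident to $t$. The remaining tokens go to distinct empty new edges. There are enough of these, since $M\le\deg(v)/2$.

Both steps keep all degrees even and keep each unprocessed $u$ at least $\lambda(u)$-connected to $t$.

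*Counting the sources.* When $v$ joins $S$, we have $M>\lambda(v)/2$. These tokens started at $v$ or at earlier vertices, so their total value exceeds $1/2$. Afterwards each of them is discarded or lies on an edge at $t$. In the latter case it stays on edges at $t$ until it is discarded, which happens at the latest when it is counted again. Thus each token is counted at most twice, and $|S|\le\sum_jy_j$.

*Feasibility.* For a set $Q$ of unprocessed vertices, let $\psi(Q)$ be the number of token-free edges in $\partial Q$, minus the number of tokens on vertices of $Q$ and on edges inside $Q$. Take $Q$ disjoint from $R\cup S$. We show that $\psi(Q)$ before processing $v$ is at least $\psi(Q-v)$ afterwards. Since $\psi(\emptyset)=0$, the initial $\psi(Q)$ is then nonnegative, which is (2.1).

A contraction leaves $\psi(Q)$ unchanged, because in that case $v\notin Q$. Now consider a split pair $uv,vw$ holding $m_1,m_2$ tokens, whose new edge receives $m'\ge\max(m_1,m_2)$ tokens. The new edge contributes $-m'$, $1-m'$ or $0$, according as two, one or none of $u,w$ lie in $Q$.

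If $v\notin Q$, the old pair contributes respectively at least $0$, at least $1-m'$, or $0$. If $v\in Q$, attribute $m'-m_1-m_2$ of the tokens on $v$ to this pair; over all pairs, these numbers sum to the number of tokens on $v$. The pair then contributes respectively $-m'$, $1-m'$ or $2-m'\ge0$. In every case the old contribution is at least the new one.

*Running time.* The algorithm only stores token counts, and the numbers of edges with and without tokens between each two vertices. For each pair of possibly equal neighbors of $v$ in turn, it splits off as many edges as the connectivities permit, using binary search and maximum flows (compare [Frank 1992]). Splitting increases no cut, so a pair that has become impermissible remains so. Hence one pass removes all edges at $v$. □

PROOF OF THEOREM 3.1. Let $\Delta(v)$ be the largest size of an item at $v$, or $0$ if there is none. Start with $R=V$ and scan the vertices in nondecreasing order of $\Delta$. At $v$, let $Q_v$ be the inclusion-minimal minimizer of $z(\partial Q)$ subject to $Q\cap R=\{v\}$. If $z(\partial Q_v)\ge\Delta(v)$, delete $v$ from $R$.

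The set $R$ always meets every thin set. Indeed, a thin set meeting $R$ only in $v$ consists of $v$ and earlier vertices, so its boundary has capacity less than $\Delta(v)$. If there is any item, then $V$ is thin and $R$ stays nonempty.

For each $r$ in the final $R$, the set $Q_r$ is thin and meets $R$ only in $r$. Every proper subset of $Q_r$ containing $r$ has a strictly larger boundary. The sets $Q_r$ are therefore disjoint, since otherwise we would contradict the cut inequality
$$z(\partial(Q_r\setminus Q_{r'}))+z(\partial(Q_{r'}\setminus Q_r))\le z(\partial Q_r)+z(\partial Q_{r'}).$$

From each $Q_r$ take items of total weight exactly $1$, dividing an item if necessary. Consider a nonempty $X\subseteq Q_r-r$. It misses $R$, so it is not thin, and the chosen items in $X$ request at most $z(\partial X)$. Since $z(\partial(Q_r\setminus X))>z(\partial Q_r)$, at least half of $z(\partial X)$ is on edges inside $Q_r$. By (2.1), $r$ supplies the chosen items within $2z$ using only edges inside $Q_r$.

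The other items have total weight $\sum_jy_j-|R|$. Lemma 3.2 applied to them completes the proof. □

### 3.2 Rounding Stars

From now on $\epsilon=1/52$.

**LEMMA 3.3.** *There is an absolute constant $C$ with the following property. Suppose stars of positive size have weights $y_\sigma>0$ with $\sum y_\sigma F_\sigma\le z$ and $\sum y_\sigma g_\sigma\ge(1-\epsilon)d$. Suppose they are partitioned into $q$ bundles and a pool, where:*

*(i) every pool star has $F_\sigma\le z$ and $g_\sigma\le d$;*

*(ii) every bundle has weight at most $2$, and if $\sigma,\sigma'$ share a bundle, each cut separating their centers has capacity at least $\Delta_\sigma/8$.*

*Then we can find in polynomial time at most $q+(1+3\epsilon)\,y(\mathrm{pool})$ vertices that supply $d$ within $Cz$.*

PROOF. Put $\eta=\epsilon/34$. For each star, create an item of size $\eta\Delta_\sigma$ at its center. In a bundle, normalize the weights to sum to $1$. In the pool, divide them by $1-2\epsilon$. No weight falls by more than half, and the total weight is at most $q+(1+3\epsilon)y(\mathrm{pool})$.

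Suppose $Q$ contains item weight less than $1$, and $z(\partial Q)<\eta\Delta_\sigma$ for a star $\sigma$ centered in $Q$. No whole bundle is centered in $Q$. So by (ii), every bundled star centered in $Q$ has size at most $8z(\partial Q)$. In particular $\sigma$ is a pool star. By (i),
$$d(Q)\ge\Delta_\sigma-z(\partial Q)>\Delta_\sigma/2,$$
and hence $z(\partial Q)<2\eta\,d(Q)$.

Now add up the weighted deliveries to $Q$. Stars centered outside $Q$ deliver at most $z(\partial Q)$. Bundled stars centered inside deliver at most $16z(\partial Q)$. Pool stars centered inside deliver at most $(1-2\epsilon)d(Q)$. The sum is less than $(34\eta+1-2\epsilon)d(Q)=(1-\epsilon)d(Q)$, a contradiction.

Theorem 3.1 therefore applies. Its sources supply $y_\sigma\Delta_\sigma$ to each center within $12z/\eta$. Continue along the weighted stars and scale by $1/(1-\epsilon)$. □

## 4. SOURCE LOCATION WITH EDGE LENGTHS

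This section concerns one commodity with demands $d$ and budget $k$. Edges have lengths $\ell\ge0$, and a flow with load $f$ has *cost* $\ell\cdot f$.

**THEOREM 4.1.** *There are an absolute constant $\beta^*$ and a randomized algorithm with expected polynomial running time that, given $B>0$, does one of the following. Either it finds at most $k$ sources that supply $d$ within $\beta^*\mathrm{cap}$ at cost $O(B\log n)$, or it reports failure. It does not fail if some set of at most $k$ sources supplies $d$ within $\mathrm{cap}$ at cost at most $B$.*

Let $K=\Theta(\log n)$ be a sufficiently large integer, and put $\beta=2C$ and $\Lambda=4CKB$. The algorithm, shown in Figure 1, maintains the following invariant:

> The set $A$ supplies $d$ within $\beta\,\mathrm{cap}$ at cost at most $\Lambda$.

Let $f$ be the load of a cheapest such flow. Split the flow into stars, and discard vertices of $A$ that deliver nothing. The star at $a\in A$ delivers $d_a$ and has size $b_a>0$. Let $r=|A|-k$.

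When $r\ge1$, call $a$ *cheap* if $A-a$ can supply $b_a/4$ units to $a$ within $3(\beta+1)\mathrm{cap}$ at cost at most
$$\kappa=3(\Lambda+B)/(\epsilon r).$$
This is a minimum-cost flow computation. Let $X$ be the set of cheap vertices, and let $Y=A\setminus X$.

> **Algorithm Reduce$(G,d,k,\ell,B)$**
>
> (1) Set $A=V$.
>
> (2) Compute the stars of $A$. If $|A|\le k$, output $A$.
>
> (3) If $|X|\ge2r$, output the sources given by Lemma 4.2.
>
> (4) Solve the linear program of Section 4.2. If it is infeasible, fail.
>
> (5) If its solution has $\nu\ge r/2$, output the sources given by Lemma 4.4(a). Otherwise replace $A$ by the set given by Lemma 4.4(b), and return to (2).
>
> Fig. 1. Removing excess sources

### 4.1 Many Cheap Sources

**LEMMA 4.2.** *If $|X|\ge2r$, we can find at most $k$ sources that supply $d$ within $O(1)\,\mathrm{cap}$ at cost $O(\Lambda)$.*

PROOF. Choose $X'\subseteq X$ of size $2r$. Let $z$ be the coordinatewise maximum of the loads witnessing that these vertices are cheap. Then $z\le3(\beta+1)\mathrm{cap}$ and $\ell\cdot z\le2r\kappa=O(\Lambda)$.

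Place an item of size $b_a/4$ at each $a\in A$, with weight $1/2$ if $a\in X'$ and weight $1$ otherwise. The total weight is $k$. A set whose only vertex of $A$ is some $a\in X'$ is not thin, so every thin set has weight at least $1$. Theorem 3.1 gives at most $k$ sources that supply $b_a/8$ to every $a$ within $6z$. They supply $d$ within $48z+f$. □

### 4.2 Few Cheap Sources

When few vertices are cheap, most stars of a good solution must resemble stars of $A$. We express this by a linear program over stars with $F_\sigma\le\mathrm{cap}$ and $g_\sigma\le d$.

Each star is labeled *free*, or *minor for $a$*, or *major for $a$*, where $a\in Y$. In the last two cases it *belongs to $a$* and carries a *core* $h_\sigma$ with
$$0\le h_\sigma\le\min(g_\sigma,d_a),\qquad h_\sigma(V)\ge\Delta_\sigma/2.$$
A major star must also have $h_\sigma(V)\ge3b_a/4$.

Given weights $y_\sigma\ge0$, let $\phi$ be the weight of the free stars, $\nu$ the weight of all minor stars, and $\mu_a$ the weight of the stars major for $a$. The constraints are
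$$\sum y_\sigma\le k,\qquad\sum y_\sigma g_\sigma=d,\qquad\sum y_\sigma F_\sigma\le\mathrm{cap},\qquad\sum y_\sigma\,\ell\cdot F_\sigma\le B, \tag{4.1}$$
$$\mu_a\le1\quad\text{and}\sum_{\sigma\text{ belongs to }a}y_\sigma h_\sigma\le d_a\qquad(a\in Y), \tag{4.2}$$
$$\sum_{a\in Y}(1-\mu_a)\le\nu/2+\epsilon r. \tag{4.3}$$

Stars with the same center and label can be averaged, so one star per center and label suffices. All conditions are linear in $y_\sigma$ and in the products of $y_\sigma$ with the star's arc flows, deliveries and core. The program thus has polynomial size.

**LEMMA 4.3.** *If at most $k$ sources supply $d$ within $\mathrm{cap}$ at cost at most $B$, the program is feasible.*

PROOF. Let $f^*$ be the load of that solution. Split it into stars $\sigma$ of positive size. Put
$$h_{\sigma,a}(v)=g_\sigma(v)d_a(v)/d(v),\qquad w(\sigma,a)=h_{\sigma,a}(V),$$
where $h_{\sigma,a}(v)=0$ if $d(v)=0$. Then $\sum_ah_{\sigma,a}=g_\sigma$ and $\sum_\sigma h_{\sigma,a}=d_a$. Both $\sigma$ and the star at $a$ have subflows delivering $h_{\sigma,a}$. Joining them gives a flow $P(\sigma,a)$ of value $w(\sigma,a)$ between $s_\sigma$ and $a$. These flows have total load $f+f^*$.

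Call $\sigma$ *devoted* to $a$ if $w(\sigma,a)>\Delta_\sigma/2$. A star is devoted to at most one vertex. Call $a$ *leaky* if the sum of $w(\sigma,a)$ over the stars not devoted to $a$ is at least $b_a/4$.

We supply a leaky $a$ from $A-a$ as follows. For each $\sigma$ not devoted to $a$, bring $w(\sigma,a)$ units to $s_\sigma$ using the fraction
$$\frac{w(\sigma,a)}{\Delta_\sigma-w(\sigma,a)}\le\frac{2w(\sigma,a)}{\Delta_\sigma}$$
of every $P(\sigma,a')$ with $a'\ne a$. Then continue along $P(\sigma,a)$.

For fixed $\sigma$, the fractions sum to at most $2$ over all $a$. Hence the flows for all leaky vertices have total load at most $3(f+f^*)$ and total cost at most $\epsilon r\kappa$. So at most $\epsilon r$ leaky vertices are not cheap.

Every other $a\in Y$ has at least one devoted star. If it has exactly one, that star has $w(\sigma,a)\ge3b_a/4$, and we label it major. If it has two or more, we label them all minor. In both cases the core is $h_{\sigma,a}$. Label the remaining stars free, and give every star weight $1$.

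Constraints (4.1) and (4.2) hold. A vertex of $Y$ with $\mu_a=0$ is leaky or has at least two minor stars, which gives (4.3). □

**LEMMA 4.4.** *Suppose $|X|<2r$ and the program has a solution. In expected polynomial time we can find:*

*(a) if $\nu\ge r/2$, at most $k$ sources that supply $d$ within $O(1)\,\mathrm{cap}$ at cost $O(\Lambda)$;*

*(b) if $\nu<r/2$, fewer than $k+r/2$ sources that satisfy the invariant.*

PROOF. Adding the first constraint of (4.1) to (4.3) gives
$$|Y|+\phi+\nu\le k+\nu/2+\epsilon r. \tag{4.4}$$
Since $|Y|>k-r$, it follows that $\phi+\nu\le3r$.

Round each $y_\sigma$ independently to an adjacent multiple $y'_\sigma$ of $1/K$, preserving its expectation. Primes denote the rounded weights. With probability at least $1/2$, all of the following hold:
$$\sum y'_\sigma g_\sigma\ge(1-\epsilon)d,\qquad\sum y'_\sigma F_\sigma\le2\,\mathrm{cap},\qquad\sum y'_\sigma\,\ell\cdot F_\sigma\le4B,$$
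$$\mu'_a\le2,\qquad\sum_{\sigma\text{ belongs to }a}y'_\sigma h_\sigma\le2d_a,\qquad\phi'\le\phi+\epsilon r,\qquad\nu'\le\nu+\epsilon r.$$

By Markov's inequality, the cost bound fails with probability at most $1/4$. The rest are $O(n^2)$ scalar inequalities. Each concerns a sum of independent terms, each of which varies by at most a $1/K$ fraction of the relevant bound $d(v)$, $\mathrm{cap}(e)$, $1$, $d_a(v)$ or $r$. Each sum has mean at most three times that bound. By Chernoff's inequality, each therefore fails with probability $e^{-\Omega(K)}$.

Repeat the rounding until all the inequalities hold, and discard stars of zero weight or zero size. Put
$$z=\min\Big(2\,\mathrm{cap},\ K\sum y'_\sigma F_\sigma\Big).$$
Then $z\ge\sum y'_\sigma F_\sigma$, and $z\ge F_\sigma$ for every remaining star. Also $\ell\cdot z\le4KB$.

*Part (a).* For each $a\in Y$, replace the stars belonging to $a$, if any, by one star at $a$ of weight $1$, built as follows. For such a star $\sigma$, let $\rho_\sigma=y'_\sigma\Delta_\sigma/h_\sigma(V)\le2y'_\sigma$. Deliver $\rho_\sigma h_\sigma$ from $a$ along the walks of its old star. Collect this flow at $s_\sigma$ by running a subflow of $\sigma$ backwards. Then distribute it along $y'_\sigma$ times $\sigma$.

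Since $\sum\rho_\sigma h_\sigma\le4d_a$, the new stars and the free stars have total weighted load at most $4f+3z$. The total delivery is unchanged. Apply Lemma 3.3 with capacities $4f+3z$, making each new star its own bundle and putting the free stars in the pool. By (4.4) and $13\epsilon=1/4$, the number of sources is at most
$$|Y|+(1+3\epsilon)(\phi+\epsilon r)\le|Y|+\phi+12\epsilon r\le k-\nu/2+r/4\le k.$$
The load is at most $C(4f+3z)$, which meets the claimed bounds.

*Part (b).* This time we do not use the old flow. For each $a$, bundle the stars major for $a$, if any. Put the free and minor stars in the pool.

To check condition (ii), let $\sigma,\sigma'$ be major for $a$. Their cores lie below $d_a$ and each has total at least $3b_a/4$. So $\min(h_\sigma,h_{\sigma'})$ has total at least $b_a/2$. If $s_\sigma\in Q$ and $s_{\sigma'}\notin Q$, then
$$2z(\partial Q)\ge h_\sigma(V\setminus Q)+h_{\sigma'}(Q)\ge b_a/2.$$
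Both stars have size at most $2b_a$, so (ii) holds.

Lemma 3.3 gives sources that supply $d$ within $Cz\le\beta\,\mathrm{cap}$ at cost at most $4CKB=\Lambda$. By (4.4), their number is at most
$$|Y|+(1+3\epsilon)(\phi+\nu+2\epsilon r)\le|Y|+\phi+\nu+12\epsilon r\le k+\nu/2+r/4<k+r/2.\quad\square$$

PROOF OF THEOREM 4.1. The invariant holds initially, with zero load. Each iteration either stops or halves $r$ while restoring the invariant. Step (2) recomputes its flow from $A$ and the input, so encoding lengths do not grow between iterations. Lemmas 4.2 and 4.4 bound every output, and Lemma 4.3 rules out failure when the stated solution exists. □

Taking $\ell=0$ gives a $(1,O(1))$-approximation for one commodity. The hardness in Section 6 is therefore caused by the interaction between commodities.

## 5. MANY COMMODITIES ON GENERAL GRAPHS

**THEOREM 5.1.** *Multicommodity SSL on undirected graphs has a randomized $(1,O(\log n))$-approximation with expected polynomial running time.*

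PROOF. The cases $\mathsf{OPT}=0$ and $\mathsf{OPT}=\infty$ are easy to recognize. Otherwise $\mathsf{OPT}$ is at least the least positive demand divided by $\mathrm{cap}(E)$, and at most the total demand divided by the least capacity. We try multiplying the capacities by successive powers of two across this range. We use the first scale at which the procedure below meets its stated bounds. It suffices to show that it does so whenever congestion $1$ is attainable.

Start with $w_e=1$ on every edge, and perform $m$ rounds. In a round, set $\ell_e=w_e/\mathrm{cap}(e)$. For each commodity, run Theorem 4.1 with $B=2^{-j}w(E)$ for $0\le j\le\lceil\log_2m\rceil$, and keep the cheapest output. Route it by a basic minimum-cost flow within $\beta^*\mathrm{cap}$, whose encoding length has a bound independent of $\ell$.

Let $B_i$ be the cost of commodity $i$ in a solution of congestion at most $1$, so that $\sum_iB_i\le w(E)$. One of the values tried lies between $B_i$ and $2B_i+w(E)/m$. The flows kept in the round therefore have total cost at most $\rho\,w(E)$, where $\rho=O(\log n)$.

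Let $x_e\le m\beta^*$ be their total load on $e$ divided by $\mathrm{cap}(e)$. Multiply $w_e$ by $1+x_e/(m\beta^*)$. This multiplies $w(E)$ by at most $1+\rho/(m\beta^*)$. Let $\bar x_e$ be the average of $x_e$ over the rounds. Since $1+u\ge2^u$ for $0\le u\le1$, at the end we have
$$2^{\bar x_e/\beta^*}\le w_e\le|E|\exp(\rho/\beta^*).$$
Thus $\bar x_e=O(\log n)$.

Finally, each commodity independently adopts its sources and flow from a uniformly random round. All budgets are respected. The congestion of $e$ is a sum of independent variables in $[0,\beta^*]$ with mean $\bar x_e$. By Chernoff's inequality, all edges have congestion $O(\log n)$ with probability at least $1/2$. We repeat this last step until they do. □

**COROLLARY 5.2.** *If the separate budgets are replaced by one constraint $\sum_i|S_i|\le k$, the congestion can be approximated within $O(\log(nm))$ in expected polynomial time, without exceeding $k$.*

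PROOF. We may assume $k\le nm$. In each round, run Theorem 4.1 for every commodity and every budget from $0$ to $n$. By dynamic programming, choose one output per commodity so as to minimize total cost subject to using at most $k$ sources. The analysis of the rounds is unchanged.

The final random choice uses at most $k$ sources in expectation. By Markov's inequality, it uses at most $k$ with probability at least $1/(k+1)$. Its congestion exceeds a suitable $O(\log(nm))$ bound with probability at most $1/(2k+2)$. So $O(k)$ trials suffice in expectation. □

## 6. LOWER BOUND FOR TREEWIDTH 2 GRAPHS

**THEOREM 6.1.** *Consider multicommodity SSL with separate budgets on series-parallel graphs, with unit capacities, integer demands at most $n$, and at most $n$ commodities.*

*(a) For every constant $\beta$, finding a $(1,\beta)$-approximation is **NP**-hard.*

*(b) For some constant $\gamma>0$, there is no polynomial-time $(1,\gamma\sqrt{\log n/\log\log n})$-approximation unless $\mathbf{NP}\subseteq\mathrm{DTIME}(N^{O(\log N\log\log N)})$.*

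We build a network that behaves like a single edge, except that serving its own commodities consumes some of its capacity. The fraction consumed is $1/p$ for a satisfiable formula and a constant otherwise. Substituting the network for its own edges makes these losses add up.

### 6.1 A Covering Problem

A *system* has a set $\mathcal X$ of variables, a set $\Omega$ of size $W$, and a list of nonempty *clauses* $C_1,\dots,C_M\subseteq\mathcal X\times\Omega$. A *cover* is a set $T\subseteq\mathcal X\times\Omega$ that meets every clause. Write $T_x=\{\omega:(x,\omega)\in T\}$.

**LEMMA 6.2.** *Given a 3-CNF formula of size $N$ and a prime $p$, we can construct a system in time $N^{O(\log p)}2^{O(p\log p)}$ with the following properties. If the formula is satisfiable, some cover has $|T_x|=W/p$ for all $x$. Otherwise every cover has $|T_x|>W/2$ for some $x$.*

PROOF. We use the PCP and parallel repetition theorems [Arora et al. 1998; Raz 1998] in the following form. For any $t$, in time $N^{O(t)}$ one can construct a bipartite graph on a set $\mathcal X$, an alphabet $\Sigma$ of size $2^{O(t)}$, and a nonempty relation $R_{xx'}\subseteq\Sigma^2$ for each edge. If the formula is satisfiable, some labeling satisfies all relations. Otherwise no labeling satisfies more than a $2^{-t}$ fraction of them.

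Take the least $t$ with $2^t>(8p)^2$, and identify $\Sigma$ with a subset of $\mathbb F_p^D$, where $D=O(1)$. Let $\Omega=\mathbb F_p^D\times\mathbb F_p$, and call each set $\{\alpha\}\times\mathbb F_p$ a *row*. Encode a label $u$ by
$$A_u=\{(\alpha,\alpha\cdot u):\alpha\in\mathbb F_p^D\}.$$
Then $|A_u|=W/p$, and $|A_u\cap A_{u'}|=W/p^2$ for $u\ne u'$. Let $L=\lfloor\log_{4/3}|\Sigma|\rfloor+1=O(\log p)$.

For each edge $xx'$, include as a clause every set $(\{x\}\times J)\cup(\{x'\}\times J')$ such that:

- each of $J,J'$ lies in a union of at most $L$ rows;
- for every $(u,u')\in R_{xx'}$, either $J$ meets $A_u$ or $J'$ meets $A_{u'}$.

There are at most $(p^D2^p)^{2L}=2^{O(p\log p)}$ candidates per edge. A satisfying labeling $x\mapsto u(x)$ gives the cover $T_x=A_{u(x)}$.

Now suppose the formula is unsatisfiable and all $|T_x|\le W/2$. We find a clause that $T$ misses. Define the list
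$$\mathcal L_x=\{u\in\Sigma:|A_u\cap T_x|\ge\tfrac34|A_u|\}.$$
Under the uniform measure on $\Omega$, the functions $\mathbf 1_{A_u}-1/p$ are orthogonal and have squared norm at most $1/p$. For $u\in\mathcal L_x$, their inner product with $\mathbf 1_{T_x}$ is at least $1/(4p)$. Bessel's inequality gives $|\mathcal L_x|/(16p)\le1/2$, so $|\mathcal L_x|\le8p$.

Some edge $xx'$ has $R_{xx'}\cap(\mathcal L_x\times\mathcal L_{x'})=\emptyset$. Otherwise, choosing labels at random from the lists would satisfy an expected fraction at least $(8p)^{-2}>2^{-t}$ of the relations.

If $u\notin\mathcal L_x$, then $A_u\setminus T_x$ meets more than a quarter of the rows. Since $|\Sigma|(3/4)^L<1$, some choice of at most $L$ rows meets $A_u\setminus T_x$ for every such $u$. Let $J$ be the union of those rows with $T_x$ removed. Define $J'$ in the same way for $x'$. These two sets form a clause disjoint from $T$. □

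### 6.2 The Network

Given a system, we define two-terminal series-parallel networks $H_j$, together with their commodities. The network $H_0$ is one unit edge and has no commodities. For $j\ge1$:

- A *lane* consists of $4M$ copies of $H_{j-1}$ in series. Their terminals are called *joints* and are numbered $0,\dots,4M$.
- The *block* of a variable $x$ consists of $W$ lanes in parallel, indexed by $\{x\}\times\Omega$.
- The network $H_j$ consists of all the blocks in series.

Each copy of $H_{j-1}$ has its own private commodities. In addition, there is one new commodity for each clause $C_q$. It has demand $W^{j-1}$ at joints $4q-3$ and $4q-1$ of every lane in $C_q$, and no other demand. Its budget is $2|C_q|-1$, one less than its number of demand vertices.

**LEMMA 6.3.** *Suppose some cover has $|T_x|=W/p$ for all $x$, and let $0\le j\le p$. With congestion at most $2$, the network $H_j$ can serve its own commodities within their budgets while also carrying $(2-j/p)W^j$ units of other traffic between its terminals.*

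PROOF. The claim is clear for $j=0$. For $j\ge1$, induction lets each copy of $H_{j-1}$ serve its own commodities and carry $c=(2-(j-1)/p)W^{j-1}\ge W^{j-1}$ further units.

For each clause $C_q$, choose a lane in $C_q\cap T$. Open a source at every demand vertex of its commodity except joint $4q-3$ of that lane. Serve this joint from joint $4q-1$. This sends $W^{j-1}$ units through two copies, and different clauses use different copies.

Every lane in $T$ can still carry $c-W^{j-1}$ units, and every other lane can carry $c$. Each block can therefore carry $Wc-W^j/p=(2-j/p)W^j$ units. □

**LEMMA 6.4.** *Suppose every cover has $|T_x|>W/2$ for some $x$. Consider a copy of $H_j$ within $H_p$, and any placement of sources in $H_p$ that respects the budgets. There are lengths $\ell\ge0$, supported on the edges of this copy, such that:*

*(i) the lengths sum to $W^j$;*

*(ii) every path within the copy between its terminals has length at least $1$;*

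*(iii) any flows serving the commodities of the copy from these sources have total cost at least $jW^j/4$.*

PROOF. For $j=0$, give the edge length $1$. Let $j\ge1$.

The *neighborhood* of a demand joint consists of that joint and the nonterminal vertices of the two adjacent copies of $H_{j-1}$. The commodity of $C_q$ has $2|C_q|$ demand joints, and their neighborhoods are disjoint. So one of these neighborhoods contains no source of that commodity. Mark its joint.

The lanes containing marked joints form a cover. Hence some block has marked joints on more than $W/2$ lanes. On each such lane of this block, choose one marked joint and select its two adjacent copies. On every other lane of this block, select any two copies. Give each selected copy half of the lengths provided by induction, and give all other edges length $0$.

There are $2W$ selected copies, each of total length $W^{j-1}/2$, which proves (i). A path between the terminals traverses a whole lane of the block, and so crosses two selected copies. This proves (ii).

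For (iii), the commodities of the selected copies cost at least
$$2W\cdot\tfrac12\cdot(j-1)W^{j-1}/4=(j-1)W^j/4.$$
A walk serving a chosen joint starts outside its neighborhood. It must cross one of the two adjacent copies from terminal to terminal, so it has length at least $1/2$. There are more than $W/2$ chosen joints, each with demand $W^{j-1}$. Their commodities differ from those already counted, so they add at least $W^j/4$. □

PROOF OF THEOREM 6.1. Apply the construction to the system of Lemma 6.2, and output $H_p$. It is series-parallel with unit capacities, and it has $(4MW|\mathcal X|)^p$ edges. Its demands and its number of commodities are at most $n$.

If the formula is satisfiable, Lemma 6.3 gives $\mathsf{OPT}\le2$. Otherwise apply Lemma 6.4 with $j=p$. A solution of congestion $\tau$ has cost at most $\tau W^p$, so $\tau\ge p/4$. Any ratio below $p/8$ thus decides satisfiability.

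For constant $p$ the reduction takes polynomial time, which proves (a). For (b), choose a prime $p=\Theta(\log N)$. Then
$$\log n=O\big(p\log p\,(\log N+p)\big)=O(p^2\log p).$$
The reduction takes time $N^{O(\log N\log\log N)}$, and $p=\Omega(\sqrt{\log n/\log\log n})$. □

The same reduction rules out randomized algorithms under the corresponding assumptions about bounded-error computation.

## 7. CONCLUSIONS

With a separate budget for each commodity, the best polynomial-time ratio for congestion in undirected graphs is $O(\log n)$. Unless **NP** has quasi-polynomial algorithms, it is also $\Omega(\sqrt{\log n/\log\log n})$, even on graphs of treewidth two. We have not determined the exact exponent.

Our lower bound uses the fact that a commodity cannot borrow sources from another. It does not cover a single shared budget, a doubling of every budget, or the case in which every budget is one. Whether these versions admit a constant ratio remains open. So does the version with prescribed routing paths proposed by Andreev et al.
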